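# The Price of Weight Symmetry: Optimal Sample Exponents for Learning Orbits with Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network trained on a random part of a permutation orbit can end up storing all of it. Murray, Chan, Karhadkar and Hillar proved that the minimum-norm network does so from $O(\kappa^4)$ samples, where $\kappa$ is the radius–margin ratio of the orbit. We show that this exponent is optimal. For every $\eta>0$ we construct orbits on which the minimum-norm network, trained on at least $\kappa^{4-\eta}$ samples, fails with high probability to make every orbit element a fixed point. The answer changes if the weight matrix is allowed to be asymmetric. Then $O(\kappa^3\log\kappa)$ samples suffice for every orbit, and the exponent three is also optimal. Symmetry of the weights therefore raises the worst-case sample exponent by exactly one.

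## 1 Introduction

Hopfield networks (Hopfield, 1982) store binary patterns as fixed points of threshold dynamics with symmetric weights. Hillar and Tran (2018) and Hillar et al. (2021) observed that a network trained on a few cliques, by minimization of the energy flow (MEF), can store every clique of the same size. Murray et al. (2025) gave an explanation that covers all permutation orbits. Gradient descent on the energy flow converges in direction to a hard-margin support vector machine (HSVM), and the HSVM of a uniform sample memorizes the entire orbit, with probability $1-\delta$, whenever
$$N\ \ge\ 128\,\kappa^4\log(2/\delta).$$
Here $\kappa=R\|\theta^*\|$, where $\theta^*$ is the full-orbit HSVM and $R$ is the radius of the constraint vectors.

Our question is how far the exponent four can be lowered. There are reasons to expect some room. Margin bounds for a single fresh example are only quadratic in the radius–margin ratio. Moreover, the quartic bound controls the error in the whole weight matrix, although each constraint involves just one row. We determine the optimal exponent, both for the classical model and for the *untied* model, in which $W_{jl}$ and $W_{lj}$ are learned separately.

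1. **The exponent four is optimal for classical networks.** There are orbits on which the sample HSVM fails to memorize the orbit at a sample size $N\ge\kappa^{4-\eta}$ (Theorem 3.1). The failure passes to MEF, and shows that the concentration rate of Murray et al. is also nearly attained (Corollary 3.3).

2. **Untying the weights saves a power of $\kappa$ on every orbit.** The untied HSVM needs only $O(\kappa^3\log(\kappa/\delta))$ samples (Theorem 3.2(a)). In particular, it succeeds on the very samples on which the classical network fails.

3. **The exponent three is optimal for untied networks.** The same construction, with different parameters, defeats the untied HSVM at a sample size $N\ge\kappa^{3-\eta}$ (Theorem 3.2(b)).

The second result explains why the first is difficult. An example whose neurons learn independently cannot go beyond the exponent three, so the lower bound must use the interaction between rows. We design an orbit in which relaxing a constraint at one neuron forces the inhibitory weights to grow throughout the network. The learner avoids this expense by fitting a slightly inconsistent linear system almost exactly. A rare configuration in the sample then amplifies the inconsistency until it reverses an unseen margin.

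### 1.1 Related work

**Generalization in associative memories.** The closest work is Murray et al. (2025, Section 4.4), which proves the quartic upper bound and gives no lower bound. We use its formulation throughout, and our untied upper bound applies its dual-certificate comparison row by row. Lucas and Krotov (2026) study sample efficiency for dense associative memories trained on codewords, which involves a different model and learning rule.

**Symmetric and asymmetric couplings.** Maximizing the margin separately at each neuron goes back to Krauth and Mézard (1987) and Gardner (1988). Gardner et al. (1989) studied how prescribed symmetry affects the capacity for random patterns. D'Amico et al. (2025) found that pseudo-likelihood training produces memories that generalize even with asymmetric couplings. We know of no earlier polynomial separation between the two models in the sample size needed to store an orbit.

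**Margins and partial augmentation.** Lower bounds for support vector machines, such as those of Grønlund et al. (2020), concern error on a fresh example, with the distribution chosen freely. Here the distribution must be uniform on one orbit, and every input coordinate is also a label to be learned. Tahmasebi et al. (2026) obtain tight rates for partial group augmentation of projection estimators. Those estimators are linear in the data, whereas our examples rely on the nonlinearity of the HSVM.

**Tools.** Chains of sparse constraints that force geometric growth are familiar from the study of threshold weights and ill-conditioned binary matrices (Håstad, 1994; Alon and Vũ, 1997). Hayakawa et al. (2023) study when a random convex hull contains the mean. Our Lemma A.1 on this question uses least-squares weights, as in Migliorati and Nobile (2022), and independent batches, as in Gross (2011).

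## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$. An *orbit* is a set $\mathcal O=\Gamma x_0\subset\{0,1\}^n$ with at least two elements, where $\Gamma$ is a group of coordinate permutations. Its elements have a common Hamming weight $m$. The sample $\mathcal S_N$ consists of $N$ independent uniform elements of $\mathcal O$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Associative memory:** A parameter is a pair $\theta=(W,b)$, where $W\in\mathbb R^{n\times n}$ has zero diagonal and rows $w_j$. Its norm is given by $\|\theta\|^2=\|W\|_F^2+\|b\|^2$. The *field* of neuron $j$ at $x$ is $\langle w_j,x\rangle+b_j$, and an update makes $j$ active exactly when its field is positive. (Murray et al. use $-\theta$ in place of $\theta$.) The *margin* of the constraint $(x,j)$ is
$$M_j(x;\theta)=(2x_j-1)\big(\langle w_j,x\rangle+b_j\big).$$
If all margins at $x$ are positive, then $x$ is a fixed point. If one is negative, it is not. On symmetric parameters we write $M_j(x;\theta)=\langle\psi_j(x),\theta\rangle$, with $\psi_j(x)$ itself a symmetric parameter. The largest norm of these constraint vectors is $R=\sqrt{m/2+1}$.

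**Training and memorization:** A parameter is *feasible* for $\mathcal S$ if all its margins on $\mathcal S$ are at least one. The symmetric feasible parameter of least norm is $\mathrm{HSVM}(\mathcal S)$. Dropping the symmetry requirement defines $\mathrm{HSVM}^{\rm u}(\mathcal S)$, whose rows solve $n$ separate problems. Every orbit has a symmetric feasible parameter, namely off-diagonal weights $-2$ and biases $2m-1$. For both models we measure difficulty by the same quantity,
$$\kappa=R\,\|\theta^*\|,\qquad \theta^*=\mathrm{HSVM}(\mathcal O).$$

## 3 Optimal exponents with and without weight symmetry

Our main result rules out every guarantee for the classical network with a smaller power of $\kappa$.

**Theorem 3.1.** *For every $\eta>0$ there is a sequence of orbits with $\kappa\to\infty$, and of sample sizes $N\ge\kappa^{4-\eta}$, such that with probability tending to one $\mathrm{HSVM}(\mathcal S_N)$ has a negative margin at some element of the orbit.*

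For untied networks we have matching statements at the exponent three.

**Theorem 3.2.**

*(a) Every orbit satisfies $n\le2\kappa^2$. If $\delta\in(0,1)$ and*
$$N\ge C\kappa^2\sqrt n\,\log(2n/\delta),$$
*then with probability at least $1-\delta$ all margins of $\mathrm{HSVM}^{\rm u}(\mathcal S_N)$ on $\mathcal O$ are at least $1/2$. In particular, $N\ge C\kappa^3\log(2\kappa/\delta)$ suffices.*

*(b) Theorem 3.1 holds for $\mathrm{HSVM}^{\rm u}$ with $\kappa^{3-\eta}$ in place of $\kappa^{4-\eta}$.*

Part (a), proved in Appendix B.1, comes from a tradeoff. Suppose neuron $j$ has $n_j$ images under $\Gamma$, and its own classification problem has radius–margin ratio $\kappa_j$. Each type of constraint at $j$ appears in at least a $1/n_j$ fraction of the orbit. Up to logarithms, $\min(n,\kappa_j^4)$ examples of each type are enough. Since $n_j\kappa_j^2\le2\kappa^2$, a neuron with very rare constraints cannot also have a very small margin.

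The theorems have the following consequences.

**Corollary 3.3.** *Let $\eta\in(0,1)$. For the orbits and sample sizes of Theorem 3.1, the following hold with probability tending to one.*

1. *Gradient descent on the energy flow $\sum_{x\in\mathcal S_N}\sum_j\exp(-M_j(x;\theta))$, over symmetric parameters and with a small enough constant step, fails to memorize $\mathcal O$ at all sufficiently late iterations.*
2. *$\|\mathrm{HSVM}(\mathcal S_N)-\theta^*\|\ge\kappa^{-\eta/2}\,R\|\theta^*\|^2/\sqrt N$.*
3. *$\mathrm{HSVM}^{\rm u}(\mathcal S_N)$ memorizes $\mathcal O$.*

Indeed, the normalized gradient descent iterates converge to the normalized sample HSVM (Soudry et al., 2018, Theorem 3), so they eventually share its negative margin. A negative margin also forces distance at least $1/R$ from $\theta^*$, which gives the second claim. That claim matches the $O(R\|\theta^*\|^2/\sqrt N)$ bound of Murray et al. up to the factor $\kappa^{\eta/2}$. The third claim follows from Theorem 3.2(a).

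## 4 Orbits on which minimum-norm learning fails

Let $v\to\infty$ through powers of three. Fix positive integers $d$ and $\ell$ with $d\mid\ell$, and set
$$L=v^\ell,\qquad h=v^{\ell/d},\qquad J=v^9.$$
We use one regime for each model:
$$\text{(S)}\quad d\ge4,\ \ D=L;\qquad\qquad\text{(U)}\quad d=1,\ \ D=L^2.$$
Define the integer $k$ by $v^k=LDv^2$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $d$ and $\ell$. We write $A\preceq B$ if $A\le v^CB$ for all large $v$, with an exponent $C$ that is **independent of $d$ and $\ell$**. Such factors become negligible when $\ell$ is large.

### 4.1 A slightly inconsistent linear system

For indices $a\in[v]$, $c\in[D]$ and $e\in[v^3]$, introduce variables
$$z_{i,a}\ (0\le i\le\ell),\quad p_{c,i,a}\ (0\le i\le\ell+1),\quad q_{c,i,e}\ (0<i<k),\quad r_{c,i,e}\ (0<i<k+2).$$
Put $Z_i=\sum_az_{i,a}$ and $P_{c,i}=\sum_ap_{c,i,a}$, and adopt the conventions
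$$q_{c,0,e}=Z_\ell,\qquad q_{c,k,e}=P_{c,0},\qquad r_{c,0,e}=P_{c,\ell+1},\qquad r_{c,k+2,e}=0.$$
Each triple $(c,a,e)$ determines one linear form for each of the following *roles*.

| Role | Form |
|---|---|
| coupling | $0$ |
| source | $Z_0$ |
| contraction $i$, for $1\le i\le\ell$ | $Z_i-z_{i-1,a}$ |
| inlet $i$, for $1\le i\le k$ | $q_{c,i,e}-q_{c,i-1,e}$ |
| expansion $i$, for $1\le i\le\ell+1$ | $p_{c,i,a}-P_{c,i-1}$ |
| outlet $i$, for $1\le i\le k+2$ | $r_{c,i,e}-r_{c,i-1,e}$ |

There are $T=O(1)$ roles, which we label by $\mathbb Z_T$. All but the first two are called *ordinary*. Every form has at most $v+1$ nonzero coefficients, each equal to $\pm1$.

Suppose that $Z_0\ge1$ and all ordinary forms are nonnegative. The contraction gives $Z_\ell\ge1/L$, the inlet passes this bound to $P_{c,0}$, and the expansion gives $P_{c,\ell+1}\ge v$. The outlet requires $P_{c,\ell+1}\le0$, a contradiction. Relaxing one inlet inequality by $1/L$ for each $(c,e)$ would make the system solvable. However, an assignment that respects the contraction, the expansion and even one complete inlet must violate an outlet inequality by $\Omega(v)$.

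### 4.2 Encoding the system in one orbit

A *block* is a set of four neurons, called *gates*. A *bundle* is a set of $J$ neurons that are active or inactive together in every pattern. The network has $T$ *modules* $\phi\in\mathbb Z_T$. Module $\phi$ contains:

- a block $(\phi,f,u)$ for each sign $f\in\{\pm1\}$ and each *location* $u\in\mathbb F_h^d$;
- one bundle for each block, called its *marker*;
- two bundles $(\phi,y,\pm1)$ for each variable $y$, called its *rails*.

In addition, there is a *clock* bundle for each $\tau\in\mathbb Z_T$ and a *tag* bundle for each $(\tau,c,a,e)$. The *pool* consists of the tags and the rails of the $p$, $q$ and $r$ variables. These are exactly the bundles that carry an index $c$.

To specify a pattern, choose $\tau$, a triple $(c,a,e)$, signs $s\in\{\pm1\}^T$, a *center* $u\in\mathbb F_h^d$, and vectors $\xi,\xi'\in\mathbb F_h^d$. Here $\xi$ is a nonzero multiple of a coordinate vector. In regime (S), $\xi'$ is a nonzero multiple of a different coordinate vector. In regime (U), $\xi'=0$.

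The clock $\tau$ and the tag $(\tau,c,a,e)$ are active. Module $\phi$ plays role $\tau+\phi$, so each role is played exactly once. If the form for that role is $\sum_y\sigma_yy$, the module *displays* it by activating the rails $(\phi,y,s_\phi\sigma_y)$ with $\sigma_y\ne0$. The module also activates the markers of two blocks, and any choice of the following numbers of gates in those blocks.

| Role | First marked block | Second marked block |
|---|---|---|
| coupling | $(\phi,s_\phi,u+\xi)$, three gates | $(\phi,s_\phi,u-\xi)$, one gate |
| source | $(\phi,s_\phi,u+\xi')$, one gate | $(\phi,-s_\phi,u-\xi')$, no gates |
| ordinary | $(\phi,+1,u)$, one gate | $(\phi,-1,u)$, one gate |

All other neurons are inactive. Let $\mathcal O$ be the set of these patterns.

**Lemma 4.1.** *The set $\mathcal O$ is a single orbit, with $m\preceq1$, $L\le n\preceq D$ and $\kappa^2\preceq Lh+D$.*

The weights of each gate encode an assignment to the variables. If $g$ lies in block $(\phi,f,u)$, let $y(g)$ be the sum of the entries of $w_g$ on the rail $(\phi,y,f)$, minus their sum on the rail $(\phi,y,-f)$. We write $F(g)$ for the resulting value of a form $F$.

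### 4.3 What the sample forces

For now, draw a Poisson number $N$ of uniform samples, with mean $TLDv^3$. A *slot* is the set of patterns with a given value of $(u,\tau,c,a,e)$. The numbers of samples in the slots are independent Poisson variables of mean $1/v$.

The slots of an ordinary form $F$ at $(\phi,u)$ are those with center $u$ in which module $\phi$ displays $F$. We use three terms to describe how they are sampled.

- $F$ is *crowded* at $(\phi,u)$ if one of these slots contains at least two samples.
- $F$ is *enforced* at a gate $g$ of block $(\phi,f,u)$ if one of these slots contains samples $x,x'$ such that their sign vectors differ exactly at $\phi$, we have $s_\phi=f$ in $x$, and $g$ is active in $x$ but not in $x'$.
- A triple $(\phi,u,c)$ is *exceptional* if, for some $e$, all $k$ inlet forms with indices $(c,e)$ are crowded at $(\phi,u)$.

**Lemma 4.2.** *With probability $1-o(1)$, the sample has the following properties.*

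- **(G1)** *If two distinct patterns agree on the pool, their difference is also a difference of two samples.*
- **(G2)** *Every expansion form is enforced at every gate.*
- **(G3)** *For some gate $g_*$ and some $(c,e)$, all $k$ inlet forms with indices $(c,e)$ are enforced at $g_*$.*
- **(G4)** *At most $v^2$ triples are exceptional. For every $(\phi,u,c,e)$, some outlet form with indices $(c,e)$ is not crowded at $(\phi,u)$.*
- **(G5)** *$N\ge LD$. Moreover, for each orbit $\mathcal C$ of constraints, let $\psi_{\mathcal C}(x)$ be the average of $\psi_j(x)$ over those $j$ with $(x,j)\in\mathcal C$. Then the sample mean of $\psi_{\mathcal C}$ is within $Rv/\sqrt N$ of its expectation.*

Assume these properties from now on. Call two locations adjacent if they differ in exactly one coordinate. For a gate $g$ in block $(\phi,f,u)$:

- its *siblings* are the other gates of that block;
- its *neighbors* are the gates of the blocks $(\phi,f,u')$ with $u'$ adjacent to $u$;
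- its *rivals* are the gates of the blocks $(\phi,-f,u')$, with $u'$ adjacent to $u$ in regime (S) and $u'=u$ in regime (U).

For a sibling or neighbor $g'$, define the *excess* inhibition
$$\epsilon_{gg'}=-W_{gg'}-2.$$
Let $\epsilon_g$ be its mean over the siblings of $g$, and $\epsilon_{g,B'}$ its mean over a block $B'$ of neighbors. Let $\bar\epsilon$ be its mean over all ordered pairs of neighbors. The next lemma shows that, with symmetric weights, an excess at one gate must be paid for everywhere.

**Lemma 4.3.** *Let $\theta$ be feasible for the sample. Then $\epsilon_{gg'}\ge0$ for all siblings $g,g'$, and*
$$\epsilon_g\le2\epsilon_{g,B'}\le3\epsilon_g$$
*for each block $B'$ of neighbors of $g$. If $W$ is symmetric, then $\max_g\epsilon_g=O(\bar\epsilon)$.*

The excess also measures how far a gate may depart from the inequalities of Section 4.1. If it is too small, memorization fails.

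**Lemma 4.4.** *Let $\theta$ be feasible for the sample. Suppose that $g=g_*$ satisfies*
$$\epsilon_g=o(1/L)\qquad\text{and}\qquad W_{gg'}\ge-1\ \text{ for some rival }g'.\tag{1}$$
*Then, for large $v$, the gate $g$ has a negative margin at some pattern of $\mathcal O$.*

### 4.4 Minimum norm and the lower bounds

It remains to show that norm minimization produces (1).

**Lemma 4.5.** *Every gate satisfies (1) in each of the following cases.*

*(a) $\theta=\mathrm{HSVM}(\mathcal S_N)$ in regime (S), with $\ell=C_0d$ for a suitable absolute integer $C_0$.*

*(b) $\theta=\mathrm{HSVM}^{\rm u}(\mathcal S_N)$ in regime (U).*

We do not compute either optimizer. For part (a), we average the optimizer over the group, remove its excess, and restore feasibility using weights between the gates and the pool. Property (G4) makes this repair so cheap that the optimizer cannot have had much excess. Appendix B proves all five lemmas.

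*Proof of Theorems 3.1 and 3.2(b).* By Lemmas 4.2, 4.4 and 4.5, with probability $1-o(1)$ we have $N\ge LD$ and the relevant optimizer has a negative margin. Conditioning on $N$ gives a deterministic sample size $N\ge LD$ at which this happens with probability $1-o(1)$.

In case (a) of Lemma 4.5, $h=v^{C_0}\preceq1$, so Lemma 4.1 gives $\kappa^4\preceq L^2=LD$. In case (b), $h=L$, so $\kappa^3\preceq L^3=LD$. Since $v\le N^{1/\ell}$, we obtain
$$N\ge\kappa^{4\ell/(\ell+C)}\qquad\text{and}\qquad N\ge\kappa^{3\ell/(\ell+C)},$$
respectively. Take $d$ large in the first case and $\ell$ large in the second. Finally, $2\kappa^2\ge n\ge L\to\infty$. ∎

## 5 Conclusions, Limitations and Future Work

The worst-case sample exponent for memorizing an orbit by minimum norm is four with symmetric weights and three without them. Any improvement on the exponent of Murray et al. must therefore use more information about the orbit than $\kappa$, or change the learner.

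Our lower bounds leave a factor $\kappa^\eta$ and do not address the optimal dependence on $\delta$. They exhibit failure at particular sample sizes. This rules out a guarantee for all $N$ above a smaller threshold, but does not show failure at every smaller $N$. They are also specific to minimum-norm learning, since the fixed-weight network of Section 2 stores an orbit, along with many spurious patterns, after one example. Finally, our orbits are not graph-isomorphism classes, and the exponent for that family may be smaller.

## Appendix A Background

### A.1 Concentration inequalities

Besides the scalar Chernoff and Bernstein bounds, we use two results.

- The average of $K$ independent centered vectors of norm at most $r$ has norm at least $t$ with probability at most $2\exp(-Kt^2/(2r^2))$ (Pinelis, 1994, Theorem 3.5).
- Let $y_1,\dots,y_K$ be independent vectors in dimension at most $n$, with $\mathbb Ey_iy_i^T=I$ and $\|y_i\|^2\le n$. Then $K^{-1}\sum_iy_iy_i^T$ has an eigenvalue below $1/2$ with probability at most $n\exp(-K/(8n))$ (Tropp, 2012, Theorem 1.1).

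### A.2 The centroid of an orbit

**Lemma A.1.** *Let $\mathcal Q\subset\mathbb R^n$ be an orbit of a finite orthogonal group, whose points have norm at most $r$. Let $\alpha,\delta\in(0,1)$ and $K\ge C\min(n,\alpha^{-2})\log(2n/\delta)$. With probability at least $1-\delta$, the convex hull of $K$ independent uniform points of $\mathcal Q$ comes within $\alpha r$ of the centroid of $\mathcal Q$.*

*Proof.* If $\alpha^{-2}\le n$, apply the first inequality of Appendix A.1 to the sample mean. Otherwise we show that the hull contains the centroid.

We may assume $|\mathcal Q|>1$. Center $\mathcal Q$, restrict to its span, and multiply by the inverse square root of its covariance. The covariance commutes with the group, so the resulting points $y$ all have the same norm. Hence $\mathbb Ey=0$, $\mathbb Eyy^T=I$ and $\|y\|^2\le n$.

Take disjoint batches $A,B$ of $K_0=\lceil C'n\log(2n/\delta)\rceil$ samples each, with means $\bar y_A,\bar y_B$ and second-moment matrices $S_A,S_B$. Condition on a batch $B$ for which all eigenvalues of $S_B$ are at least $1/2$. For $i\in B$, the number $t_i=\langle S_B^{-1}y_i,\bar y_A\rangle$ is an average of independent centered variables, bounded by $2n$ and of variance at most $4n$. Bernstein's inequality gives $\mathbb P(|t_i|\ge1)\le2\exp(-K_0/(10n))$.

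Define $t_i$ for $i\in A$ by exchanging the batches. For large $C'$, the matrix inequality of Appendix A.1 and a union bound show that all the weights $1-t_i$ are defined and positive with probability at least $1-\delta$. Finally,
$$\sum_{i\in A\cup B}(1-t_i)y_i=K_0(\bar y_A-\bar y_B)+K_0(\bar y_B-\bar y_A)=0.\qquad∎$$

## Appendix B Proofs of results

### B.1 Proof of Theorem 3.2(a)

The untied problem for neuron $j$ has constraint vectors
$$\chi(x)=(2x_j-1)\big((x_l)_{l\ne j},1\big)\in\mathbb R^n,$$
of norm at most $R_1=\sqrt2R$. Let $\omega_j^*$ and $\hat\omega_j$ be its minimum-norm solutions on the orbit and on the sample. Put $\kappa_j=R_1\|\omega_j^*\|$, which is at least one by feasibility.

The rows of $\theta^*$ are feasible for these problems, so $\sum_j\kappa_j^2\le2\kappa^2$. Moreover, $\kappa_j$ is constant on the $n_j$ images of $j$ under $\Gamma$. Thus
$$n\le2\kappa^2,\qquad n_j\min(n,16\kappa_j^4)\le4n_j\kappa_j^2\sqrt n\le8\kappa^2\sqrt n.\tag{2}$$

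The stabilizer of $j$ has index $n_j$ in $\Gamma$. It therefore splits $\mathcal O$ into at most $n_j$ orbits $\mathcal O_t$, each of probability at least $1/n_j$. Let $\bar\chi_t$ be the centroid of $\chi(\mathcal O_t)$. By uniqueness, $\omega_j^*$ is fixed by the stabilizer. Averaging its KKT representation over the stabilizer gives
$$\omega_j^*=\sum_tA_t\bar\chi_t,\qquad A_t\ge0,\qquad\sum_tA_t=\|\omega_j^*\|^2,$$
where $A_t>0$ only if $\omega_j^*$ has margin exactly one throughout $\mathcal O_t$.

Apply Lemma A.1 to each $\chi(\mathcal O_t)$, with $\alpha=1/(4\kappa_j^2)$ and failure probability $\delta/(2n^2)$. By (2) and the Chernoff bound, each class receives enough samples except with probability $\delta/(2n^2)$. There are at most $n^2$ pairs $(j,t)$. Hence, with probability at least $1-\delta$, for every pair there is a convex combination $\tilde\chi_t$ of sampled vectors from $\chi(\mathcal O_t)$ within $\alpha R_1$ of $\bar\chi_t$.

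The vector $\tilde\omega=\sum_tA_t\tilde\chi_t$ then satisfies $\|\tilde\omega-\omega_j^*\|\le1/(4R_1)$. We finish with the comparison of Murray et al. Put $\Delta=\hat\omega_j-\omega_j^*$. Sample feasibility gives $\langle\tilde\omega,\Delta\rangle\ge0$, and $\|\hat\omega_j\|\le\|\omega_j^*\|$ gives $\langle\omega_j^*,\Delta\rangle\le-\|\Delta\|^2/2$. Subtracting and applying Cauchy–Schwarz,
$$\|\Delta\|\le2\|\tilde\omega-\omega_j^*\|\le1/(2R_1).$$
Every margin of $\hat\omega_j$ on $\mathcal O$ is therefore at least $1/2$. ∎

### B.2 The orbit and the sample

*Proof of Lemma 4.1, except for the bound on $\kappa$.* Let $\Gamma$ be generated by the following permutations of the neurons:

1. the shift $\phi\mapsto\phi+1$ of the modules, combined with $\tau\mapsto\tau-1$ on clocks and tags;
2. permutations of each index set $[v]$, $[D]$ and $[v^3]$, acting on rails and tags;
3. the exchange of $+1$ and $-1$ in the rails, blocks and markers of one module;
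4. coordinate permutations of $\mathbb F_h^d$, and invertible affine maps of one coordinate, acting on the blocks and markers of all modules at once;
5. permutations within one block or one bundle.

Each generator maps patterns to patterns. Using them in this order, we can give any admissible values to $\tau$, the indices, the signs, the triple $(u,\xi,\xi')$ and the active gates. So $\Gamma$ is transitive on $\mathcal O$. Counting gives $m=O(vJ)$ and $L\le n=O(J(L+Dv^4))$. The bound on $\kappa$ is proved after Lemma B.1. ∎

*Proof of Lemma 4.2.* Each slot contains $Q$ patterns, where $Q=\Theta(h^2)$ in regime (S) and $Q=\Theta(h)$ in regime (U). In both cases $Q^2=O(D)$. The patterns are sampled independently, each a Poisson number of times with mean $1/(vQ)$. All union bounds below are over polynomially many events in $v$.

(G1) Two patterns that agree on the pool have the same tag. Permuting the indices $c$ and $e$ moves only pool neurons. It therefore produces $Dv^3$ disjoint pairs with the same difference. Each pair is sampled with probability $\Omega((vQ)^{-2})$, so all are missed with probability $\exp(-\Omega(v))$.

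(G2) A given slot of a form enforces it at a given gate with probability $\Theta(v^{-2})$. An expansion form has $v^3$ slots, one for each $e$. It fails to be enforced with probability $\exp(-\Omega(v))$.

(G3) An inlet form has $v$ slots, one for each $a$, so it is enforced with probability $\Theta(1/v)$. Fix a module and one gate at each location. Distinct inlet forms and distinct locations use disjoint slots. We thus have $LDv^3=v^{k+1}$ independent trials, each succeeding with probability $\Theta(v^{-k})$.

(G4) An inlet or outlet form is crowded with probability at most $1/v$. The expected number of exceptional triples is therefore $O(v)$. The expected number of quadruples whose $k+2$ outlet forms are all crowded is $O(1/v)$. Apply Markov's inequality.

(G5) The first assertion follows from Poisson concentration. For the second, condition on $N$ and apply the first inequality of Appendix A.1 with $r=2R$. There are at most $n$ orbits of constraints. ∎

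### B.3 Consequences of feasibility

If $g$ is active in $x$ and inactive in $x'$, then $M_g(x;\theta)+M_g(x';\theta)=\langle w_g,x-x'\rangle$. For such a pair, feasibility and (G1) give
$$\langle w_g,x-x'\rangle\ge2\quad\text{if }x,x'\text{ are both sampled, or agree on the pool.}\tag{3}$$

We also record two identities, valid for every parameter. Let $g$ lie in block $(\phi,f,u)$.

First, suppose that $g$ is active in $x$, and module $\phi$ displays an ordinary form $F$ with $s_\phi=f$. Obtain $x^\circ$ by reversing $s_\phi$ and activating a sibling $g'$ instead of $g$. Only these two gates and the displayed rails change, so
$$\langle w_g,x-x^\circ\rangle=F(g)+2+\epsilon_{gg'}.\tag{4}$$

Second, let $g'$ be a rival of $g$. Since $h$ is odd, there are patterns $x$ in which module $\phi$ plays the source role, $g$ is active, and the blocks of $g$ and $g'$ are marked. Obtain $x^\circ$ by reversing both $s_\phi$ and $\xi'$, and activating $g'$ instead of $g$. The markers do not change, so
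$$\langle w_g,x-x^\circ\rangle=Z_0(g)-W_{gg'}.\tag{5}$$

*Proof of Lemma 4.3.* Take two patterns that differ only in whether $g$ or its sibling $g'$ is active. Then (3) gives $\epsilon_{gg'}\ge0$.

Let $B$ be the block of $g$. Consider patterns in which its module plays the coupling role and marks $B$ and $B'$, with all neurons outside $B\cup B'$ held fixed. Both signs of $\xi$ are allowed, so the four active gates of $B\cup B'$ can be split as $3+1$ or $1+3$ in any way. If $g$ is active in $x$ but not in $x'$, then (3) reads
$$\sum_{g'\in B\cup B'}x'_{g'}\,\epsilon_{gg'}\ \ge\ \sum_{g'\in B\cup B'}x_{g'}\,\epsilon_{gg'},$$
with $g'=g$ omitted from both sums. Averaging over $x$ of type $3+1$ and $x'$ of type $1+3$ gives
$$\epsilon_g+3\epsilon_{g,B'}\ge2\epsilon_g+\epsilon_{g,B'}.$$
The opposite choice of types gives $3\epsilon_g+\epsilon_{g,B'}\ge3\epsilon_{g,B'}$. These are the two stated inequalities.

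Now let $W$ be symmetric. Write $\epsilon_B$ and $\epsilon_{B,B'}$ for the averages of $\epsilon_g$ and $\epsilon_{g,B'}$ over $g\in B$. Then
$$0\le\epsilon_B\le2\epsilon_{B,B'}=2\epsilon_{B',B}\le3\epsilon_{B'}.$$
Any two locations are joined by a path of length at most $d$. Hence $\epsilon_B\le2\cdot3^d\epsilon_{B_1,B_2}$ for all neighboring blocks $B_1,B_2$ with the same $(\phi,f)$ as $B$. These form a $1/(2T)$ fraction of all neighboring pairs of blocks, so $\epsilon_g\le4\epsilon_B\le16T3^d\,\bar\epsilon$. ∎

*Proof of Lemma 4.4.* The two patterns in (5) agree on the pool, so (1) and (3) give $Z_0(g)\ge1$. If $F$ is a contraction form, the two patterns in (4) also agree on the pool, so $F(g)\ge-\epsilon_{gg'}\ge-3\epsilon_g$.

Next let $F$ be enforced at $g$ by samples $x,x'$, and let $g'$ be the sibling of $g$ that is active in $x'$. Form $x^\circ$ as in (4). Obtain $x''$ from $x'$ by activating $g$ instead of $g'$. Then $x''$ and $x^\circ$ agree on the pool. Writing
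$$x-x^\circ=(x-x')+(x'-x'')+(x''-x^\circ)$$
and using (3) twice, we get $F(g)+2+\epsilon_{gg'}\ge2-(2+\epsilon_{gg'})+2$. Thus $F(g)\ge-6\epsilon_g$.

Fix $(c,e)$ as in (G3). By (G2) and (1), all contraction forms, and all inlet and expansion forms with these indices, are at least $-o(1/L)$ at $g$. Summing the contraction forms over $a$ and iterating gives $Z_\ell(g)\ge(1-o(1))/L$. Summing the inlet forms gives the same bound for $P_{c,0}(g)$. Summing the expansion forms over $a$ gives $P_{c,i}(g)\ge v\big(P_{c,i-1}(g)-o(1/L)\big)$, and hence
$$P_{c,\ell+1}(g)\ge(1-o(1))v.$$

The $k+2$ outlet forms with indices $(c,e)$ sum to $-P_{c,\ell+1}$. One of them therefore has $F(g)\le-\Omega(v)$. For this form the right side of (4) is negative, while its left side is a sum of two margins of $g$. ∎

### B.4 Constructing feasible parameters

Call $W_{gg'}$ a *frame entry* if $g$ and $g'$ are siblings or neighbors. There are $E=\Theta(Lh)$ frame entries. Let $\theta^{\rm rest}$ denote $\theta$ with these entries set to zero. A constraint $(x,j)$ is

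- *critical* if $j$ is a gate whose block contains an active gate;
- *idle* if $j$ is a gate in the marked block with no active gate;
- *loose* if $j$ is a gate in an unmarked block, or is not a gate.

We use two operations. On symmetric parameters, changes of weights are always made symmetrically.

**Padding.** To pad a bundle by $\lambda\ge0$, subtract $\lambda$ from its biases and add $2\lambda/(J-1)$ to its internal weights. To pad a gate, subtract $\lambda$ from its bias and add $\lambda/J$ to its weight with each neuron of its marker. Padding raises the loose margins of the padded neurons by $\lambda$, and leaves critical and idle margins unchanged. It lowers no margin, since a marker is active whenever one of its gates is.

**Changing a variable.** To add $\Delta$ to $y(g)$, where $g$ lies in block $(\phi,f,u)$, add $\pm\Delta/(2J)$ to its weight with each neuron of the rail $(\phi,y,\pm f)$. When module $\phi$ displays $F$, the field of $g$ then changes by $\frac12fs_\phi$ times the change in $F(g)$.

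A parameter is *regular* if it is symmetric, $\Gamma$-invariant, and has no weights between gates and the pool. Its values $Z_i(g)$ do not depend on $g$, and we write them as $Z_i$. A regular parameter is *tuned* if:

- its frame entries equal $-2$, and $Z_\ell=Z_0/L$;
- all idle and loose margins are at least one;
- the field at each critical constraint $(x,g)$ is $2x_g-1$, except when the module of $g$ plays the first inlet role, where it is $2x_g-1-\frac12fs_\phi Z_\ell$.

**Lemma B.1.** *Let $\theta$ be regular, with all margins on $\mathcal O$ at least $1-\lambda$ and all excesses in $[0,\lambda]$. Then there is a tuned $\theta'$ with $\|\theta'^{\,\rm rest}-\theta^{\rm rest}\|\preceq\lambda\sqrt D$, whose value of $Z_0$ is larger by $2\lambda$.*

*Proof.* At a critical constraint $(x,g)$, let $X$ be the field of $g$ under $\theta^{\rm rest}$. It does not depend on the states of $g$, its siblings or its neighbors.

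We claim that $X$ depends only on the role $t$ of the module and on $fs_\phi$. The group is transitive on patterns and preserves both quantities. By the generators of type 5, $X$ is constant on each block. Finally, $t$ and $fs_\phi$ determine the block within a pattern, except in the coupling role. There the two blocks are exchanged by the coordinate reflection that swaps $u\pm\xi$ and fixes the center $u$ and the locations $u\pm\xi'$. This proves the claim. In an ordinary role we may therefore write
$$X=\beta_t+\tfrac12fs_\phi F(g).$$

Let $\nu$ be the number of active gates among $g$, its siblings and its neighbors. It is four in the coupling role and one otherwise. When the frame entries equal $-2$, the field equals $2x_g-1$ exactly when $X=2\nu-1$. Applying the margin hypothesis once with $g$ active and once with $g$ inactive gives
$$-\lambda\le X-(2\nu-1)\le5\lambda.$$
Thus $\beta_t=1+O(\lambda)$ and $F(g)=O(\lambda)$ in ordinary roles. Invariance gives $z_{i,a}(g)=Z_i/v$, so the contraction forms imply $Z_i=v^{-i}Z_0+O(\lambda)$.

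Now set the frame entries to $-2$, and change every $z_{i,a}(g)$ to $v^{-i-1}(Z_0+2\lambda)$. All ordinary forms then vanish, except the first inlet forms, which equal $-Z_\ell$. Next adjust the weights between the gates of module $\phi$ and the clock $t-\phi$, uniformly for each role $t$. Choose them so that $X=7$ in the coupling role, $X=1$ in the source role, and $\beta_t=1$ in ordinary roles. Every entry has changed by $O(\lambda)$, and the critical fields are as required.

By (5), an idle field equals the value of $X$ in the source role, minus $Z_0$, plus a rival weight. It was at most $-1+\lambda$. That value of $X$ has risen by at most $\lambda$, and $Z_0$ has risen by $2\lambda$, so the idle field is now at most $-1$.

Finally, pad all gates and bundles by a common amount $O(m\lambda)$ to restore the loose margins. All steps preserve regularity. They change $O(LvJ+nJ)\preceq D$ entries outside the frame, each by $\preceq\lambda$. ∎

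*Proof of the bound on $\kappa$ in Lemma 4.1.* The parameter with frame entries $-2$ and all other entries zero satisfies Lemma B.1 with $\lambda=7$. This gives a tuned parameter $\theta_0$ with $Z_0=14$ and $\|\theta_0^{\rm rest}\|^2\preceq D$. Its margins are at least $1-7/L\ge1/2$, so $2\theta_0$ is feasible for $\mathcal O$. Hence $\kappa^2\le4R^2\|\theta_0\|^2\preceq Lh+D$. ∎

The next lemma uses the pool to correct the first inlet role on the sample.

**Lemma B.2.** *Let $g$ lie in block $(\phi,f,u)$, with $Z_\ell(g)=\zeta$. There are weights from $g$ to the pool, constant on each bundle, with the following properties.*

1. *At sampled critical constraints of $g$, they contribute $\frac12fs_\phi\zeta$ to the field in the first inlet role, and zero in other roles. At idle constraints they contribute zero.*
2. *For each $c$, they are supported on $O(v^4)$ bundles with index $c$. Each such weight is $O(vL|\zeta|/J)$ if $(\phi,u,c)$ is exceptional, and $O(|\zeta|/J)$ otherwise.*

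*Proof.* Start with zero pool weights and assign the variables separately for each $c$.

Suppose $(\phi,u,c)$ is not exceptional. For each $e$, choose an inlet role $i$ whose form is not crowded. Set $q_{c,i',e}(g)=\zeta$ for $0<i'<i$, and leave all other variables with index $c$ at zero.

Suppose $(\phi,u,c)$ is exceptional. Set all variables $q_{c,i,e}(g)$ to $\zeta$, and set $p_{c,i,a}(g)=v^{i-1}\zeta$. The inlet and expansion forms vanish, and $P_{c,\ell+1}(g)=vL\zeta$. For each $e$, use (G4) to choose an outlet role $i$ whose form is not crowded. Set $r_{c,i',e}(g)=vL\zeta$ for $0<i'<i$.

In both cases, an inlet, expansion or outlet form $F$ with $F(g)\ne0$ is not crowded. Each of its slots thus contains at most one sample. If a slot contains one, give its tag the total weight $-\frac12fs_\phi F(g)$, using the sign $s_\phi$ of that sample. These choices do not conflict, because in an ordinary role a constraint of $g$ is critical only when the center is $u$.

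In the inlet, expansion and outlet roles, the pool rails contribute $\frac12fs_\phi F(g)$, plus $\frac12fs_\phi\zeta$ in the first inlet role. The tag cancels the first term on the sample. In the remaining roles, no bundle that received a weight is active. This proves the first property, and the second follows from the values assigned. ∎

**Lemma B.3.** *In regime (S), let $\theta$ be tuned with $\|\theta^{\rm rest}\|^2\preceq L$. Then*
$$\|\mathrm{HSVM}(\mathcal S_N)\|^2\le4E+\|\theta^{\rm rest}\|^2+v^C.$$

*Proof.* Each gate, marker neuron and pool neuron has at least $L$ images under $\Gamma$. By invariance, all entries of $\theta^{\rm rest}$ in their rows, including the biases, are $\preceq1$ in absolute value. In particular $|Z_0|\preceq1$, and so $\zeta=Z_\ell$ satisfies $|\zeta|\preceq1/L$.

Add the weights of Lemma B.2 at every gate, symmetrically. Sampled critical margins become exactly one, and idle margins are unchanged. Then pad each gate and each pool bundle by $m$ times the largest absolute value of a new weight incident to it. The result is feasible for the sample.

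The new pool weights occupy entries where $\theta$ vanishes. By (G4), their squared norm is $\preceq LD/L^2+1\preceq1$. The padding amounts are $\preceq1/L$, except at $\preceq1$ gates and bundles associated with exceptional triples, where they are $\preceq1$. There are $\preceq L$ gates and bundles in all, so the padding has entrywise $\ell_1$ norm $\preceq1$. It affects only entries where $\theta$ is $\preceq1$ in absolute value. The squared norm therefore increases by $\preceq1$ in total. ∎

### B.5 Proof of Lemma 4.5

*Part (a).* Let $\hat\theta=\mathrm{HSVM}(\mathcal S_N)$, and let $\theta^\Gamma$ be its average over $\Gamma$. Obtain the regular parameter $\bar\theta$ from $\theta^\Gamma$ by deleting the weights between gates and the pool. Put $\rho=\|\hat\theta-\bar\theta\|$. The three vectors $\bar\theta$, $\theta^\Gamma-\bar\theta$ and $\hat\theta-\theta^\Gamma$ are mutually orthogonal.

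**Step 1: a preliminary bound.** Let $\bar\epsilon$ refer to $\hat\theta$. The group is transitive on ordered pairs of siblings, and on ordered pairs of neighbors. By Lemma 4.3, $\bar\theta$ has excess $\bar\epsilon\ge0$ between neighbors and excess in $[0,2\bar\epsilon]$ between siblings. There are at least $Lh$ ordered pairs of neighbors, so
$$\|\hat\theta\|^2\ge4E+Lh\bar\epsilon+\|\bar\theta^{\rm rest}\|^2+\rho^2.\tag{6}$$
Comparing with Lemma B.3 for $\theta_0$ gives
$$Lh\bar\epsilon+\|\bar\theta^{\rm rest}\|^2+\rho^2\preceq L.\tag{7}$$

**Step 2: $\bar\theta$ is almost feasible for the orbit.** Fix an orbit $\mathcal C$ of constraints, and let $\mu$ be the common margin of $\theta^\Gamma$ on it. Let $\hat\psi$ be the sample mean of $\psi_{\mathcal C}$. The vector $\mathbb E\psi_{\mathcal C}$ is invariant, and hence orthogonal to $\hat\theta-\theta^\Gamma$. By feasibility and (G5),
$$1\le\langle\hat\psi,\hat\theta\rangle=\mu+\langle\hat\psi-\mathbb E\psi_{\mathcal C},\ \hat\theta-\theta^\Gamma\rangle\le\mu+Rv\rho/L.$$

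Each entry between a gate and the pool has at least $LD=L^2$ images under $\Gamma$. Since $\|\theta^\Gamma-\bar\theta\|\le\rho$, its value in $\theta^\Gamma$ is at most $\rho/L$ in absolute value. Deleting these entries changes a margin by at most $m\rho/L$. So all margins of $\bar\theta$ are at least $1-(Rv+m)\rho/L$.

**Step 3: removing the excess.** Apply Lemma B.1 to $\bar\theta$ with
$$\lambda=2\bar\epsilon+(Rv+m)\rho/L.$$
By (7), $\lambda\preceq1$ and $\|\bar\theta^{\rm rest}\|\preceq\sqrt L$. The resulting tuned parameter therefore satisfies
$$\|\theta'^{\,\rm rest}\|^2\le\|\bar\theta^{\rm rest}\|^2+v^CL\lambda\preceq L.$$
Apply Lemma B.3 to $\theta'$ and compare with (6). The terms $4E$ and $\|\bar\theta^{\rm rest}\|^2$ cancel, leaving
$$Lh\bar\epsilon+\rho^2\le v^{C_1}\,(L\bar\epsilon+\rho+1)\tag{8}$$
for an absolute positive integer $C_1$. We take $C_1$ to be at least the exponent implicit in (7).

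Nothing so far has restricted $\ell/d$. Choose $C_0=2C_1+1$, so that $h=v^{2C_1+1}$. Then (8) gives $\frac12Lh\bar\epsilon+\rho^2\le v^{C_1}(\rho+1)$. It follows that
$$\rho\le2v^{C_1},\qquad\bar\epsilon\le\frac6{vL}.$$
Lemma 4.3 now gives $\epsilon_g=o(1/L)$ at every gate.

**Step 4: the rivals.** The group is transitive on ordered pairs of rivals, of which there are at least $Lh$. By (7), their common weight in $\bar\theta$ has square at most $v^{C_1}/h=o(1)$. Each gate has at least $h$ rivals. For one of them, the weight in $\hat\theta$ differs from this common value by at most $\rho/\sqrt h=o(1)$. This proves (1).

*Part (b).* The rows are now optimized separately, so it suffices to compare the row of a gate $g$ with one feasible row. Construct that row as follows.

- Set the frame entries to $-2$ and the bias to zero.
- Set $z_{i,a}(g)=2v^{-i-1}$, and add the pool weights of Lemma B.2 with $\zeta=2/L$.
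- Spread a total weight $v^3$ evenly over the marker of $g$.
- Spread a total weight $\beta_t-v^3$ evenly over the clock $t-\phi$, where $\beta_t=7$ for the coupling role, $\beta_t=0$ for the source role, and $\beta_t=1$ otherwise.

Since $Z_0(g)=2$, the source rails contribute $fs_\phi$. The contraction forms vanish, and Lemma B.2 corrects the first inlet role. All idle and sampled critical margins thus equal one. When the block of $g$ is unmarked, its field is at most $-v^3+O(v^2)\le-1$. So the row is feasible.

Outside the frame, this row has squared norm
$$O\!\left(\frac{v^6}{J}+\frac{Dv^4}{L^2J}+\frac{v^2\cdot v^4\cdot v^2}{J}\right)=O(1/v).$$
The first term covers the marker, clocks and $z$ rails. The other two cover the nonexceptional and exceptional indices $c$.

Now consider the optimal row. Lemma 4.3 shows that its excesses sum to at least $2(h-1)\epsilon_g\ge0$. Since $(2+\epsilon)^2\ge4+4\epsilon$, comparing the two rows gives
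$$8(h-1)\epsilon_g+\sum_{g'\text{ rival of }g}W_{gg'}^2=O(1/v).$$
As $h=L$ in regime (U), this proves (1). ∎
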